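# Log-optimal Rank Tests for Program Evaluation when the Alternative is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Meer and Koning (2025) construct anytime-valid rank tests for a treatment effect and identify the log-optimal test when the alternative is known. We determine the exact first-order cost of not knowing it, and construct one test martingale that pays no more than this cost. Suppose there are $n$ pre-treatment and $m$ post-treatment observations, and that the likelihood ratio between the two periods has at most $K$ monotone pieces. The minimax loss in expected log-evidence is then asymptotically $\gamma K^{2/3}\psi(n,m)$, where $\psi$ is an explicit function that is homogeneous of degree $1/3$ and $\gamma\in(0.28,1]$ is a universal constant. The minimax pathwise loss is $K^{2/3}\psi(n,m)$. For fixed $n$ and $K=1$, both losses grow like $n\log\log m$. Without a shape restriction the expected loss is linear, and for $n=m$ its slope is the high-deletion capacity constant of the binary deletion channel.

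## 1 Introduction

A unit is treated at time $T_0$, and real-valued treatment estimates $Y_1,Y_2,\dots$ arrive one at a time. Following van Meer and Koning (2025), we express the absence of an effect as

$$H_0:\ Y_1,Y_2,\dots\ \text{are exchangeable}.$$

At time $t$ there are $n=T_0$ pre-treatment and $m=t-T_0$ post-treatment observations. If $W_t$ is a test martingale for $H_0$, then $1/W_t$ is an anytime-valid $p$-value.

Theorems 1 and 2 of van Meer and Koning turn any predictable non-negative statistic of the sequential ranks, or of the reduced sequential ranks, into such a martingale. They also show that the best statistic is the conditional density of the next rank under the alternative. Write $W_t^{F,G}$ for the resulting martingale when the observations are independent, with law $F$ before treatment and $G$ afterwards. We call it the *oracle*, because it cannot be used without knowledge of $(F,G)$. We ask how close a test without this knowledge can come to it.

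### 1.1 Contribution

We extend the optimality theorem from a simple alternative to nonparametric composite alternatives. Our martingale has the form given in Theorem 2 of van Meer and Koning. It depends on no effect size, noise distribution, shape parameter or horizon.

**Shape-restricted alternatives.** For likelihood ratios with at most $K$ monotone pieces, we find the leading term of the smallest possible loss relative to the oracle, both in expectation and on every path. The number of pieces may grow with the sample, and $m/n$ may tend to zero or infinity. Our martingale attains both values, for all $K$ simultaneously. For $K=1$ it is also asymptotically minimax when $T_0$ stays fixed.

**Unrestricted alternatives.** With no restriction on $(F,G)$ and $n=m$, the same martingale is again asymptotically minimax in expectation. The unavoidable loss is now between 12% and 38% of $\log\binom tn$, the largest value that $\log W_t^{F,G}$ can take.

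### 1.2 Example: effects with few monotone pieces

Let $\mathcal A_K$ contain the pairs of atomless laws $(F,G)$ for which the line splits into at most $K$ intervals, on each of which a version of $dG/d(F+G)$ is monotone. Let $\mathcal A_\infty$ contain all atomless pairs.

Under parallel trends, a difference-in-differences estimate is the sum of the effect, a contrast of the current errors, and a term common to all periods. The last term does not affect ranks. If the error vectors are i.i.d. with any log-concave density, the contrast is log-concave, so a constant effect of any sign and size gives a pair in $\mathcal A_1$. A Gaussian change in both mean and variance lies in $\mathcal A_2$. A location-scale change of a Student law lies in $\mathcal A_3$.

### 1.3 Related literature

Rank martingales for exchangeability originate with Vovk et al. (2003). For composite alternatives, van Meer and Koning offer a plug-in statistic based on Fedorova et al. (2012), without a bound relative to the oracle. They also give a mixture that loses at most $\log k$ relative to $k$ prespecified candidates.

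Kuang and Xia (2026) bet on the same reduced ranks and obtain logarithmic regret relative to constant stakes on a prespecified score. Bhattacharyya and Ramdas (2026) obtain first-order optimal detection delays. Ramdas (2026) attains the optimal first-order growth rate for each fixed $(F,G)$ and every limiting sample-size ratio, building on the label-prediction approach of Lhéritier and Cazals (2018). Our guarantees are uniform over the alternative, and they identify the worst-case remainder with a matching lower bound.

Cube-root regret is familiar from online isotonic regression (Kotłowski et al., 2016), and Hore et al. (2026) study the related problem for monotone densities. Ranks pose an additional difficulty, because they do not reveal where on the outcome scale an observation lies.

We borrow several tools. These are the normalization of Shtarkov (1987), the path-counting formula of Bizley (1954), and exponential weighting of convex paths in the spirit of Sinai (1994). We also use the intrinsic volumes computed by Gao and Vitale (2001); the role of intrinsic volumes in Gaussian regret is developed by Mourtada (2023). Revealing block boundaries as side information is a standard device for deletion channels (Fertonani and Duman, 2010). Choi and Evans (2017) relate two-sample rank patterns to random subwords.

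## 2 Background: reduced ranks and regret

### 2.1 From ranks to words

Ties are broken at random, and logarithms are natural. Sort $Y_1,\dots,Y_t$, and write 0 for each pre-treatment and 1 for each post-treatment observation. The result $\omega_t$ belongs to the set $\Omega_{n,m}$ of words with $n$ zeros and $m$ ones.

The reduced rank $\widetilde R_t$ is the rank of $Y_t$ among the pre-treatment observations. The reduced ranks generate a filtration $\widetilde{\mathcal G}$, to which $\omega_t$ is adapted. Under $H_0$, the conditional probability of $\widetilde R_t=i$ is

$$q_t^i=\bigl(1+\#\{n<j<t:\widetilde R_j=i\}\bigr)/t .$$

The word $\omega_t$ is uniform under $H_0$. Let $P_{F,G}$ be its law under $(F,G)$. In both cases, all orderings that produce the same word are equally likely. The oracles for the sequential and the reduced ranks therefore coincide:

$$W_t^{F,G}=\binom tn P_{F,G}(\omega_t).$$

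### 2.2 Composite alternatives

Let $E$ be an $e$-value computed from the ranks up to time $t$, possibly with external randomization. Its expected and pathwise regrets are

$$\overline{\mathcal R}_K(E)=\sup_{(F,G)\in\mathcal A_K}\mathbb E^{F,G}\log\frac{W_t^{F,G}}E,\qquad \mathcal R_K(E)=\sup_{(F,G)\in\mathcal A_K}\ \sup_{\text{paths}}\ \log\frac{W_t^{F,G}}E .$$

The first measures the loss of log-optimality, as in the relative growth criterion of Grünwald et al. (2024). The second is the notion that van Meer and Koning use for finite mixtures. By convexity, neither changes if we add mixtures of pairs in $\mathcal A_K$ to the alternative.

Denote the infima over $E$ by $\overline{\mathcal R}{}^*_K(n,m)\le\mathcal R^*_K(n,m)$. Averaging $E$ given $\omega_t$ increases neither regret, so it suffices to consider $E=\binom tnQ(\omega_t)$ for a probability $Q$. The redundancy–capacity theorem (Haussler, 1997) and Shtarkov's identity give

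$$\overline{\mathcal R}{}^*_K=\min_Q\sup_{\mathcal A_K}\mathrm{KL}(P_{F,G}\|Q)=\sup I\bigl((F,G);\omega_t\bigr),\qquad \mathcal R_K^*=\log\sum_w\sup_{\mathcal A_K}P_{F,G}(w).\tag{1}$$

Here $I$ is mutual information, maximized over finitely supported priors on $\mathcal A_K$. We call the supremum of the mutual information over priors the *capacity* of an experiment.

Deleting a random zero or a random one maps $P_{F,G}$ to its counterpart for the smaller sample. Both quantities in (1) are therefore non-decreasing in $n$ and $m$. They are also symmetric in $(n,m)$.

## 3 Rank-based tests with minimax regret

### 3.1 Three constants

The dependence on the sample sizes is described by

$$\psi(n,m)=\frac32\left(\pi^2\min_{x,y>0}\frac{nx^2+my^2}{\mathrm{AGM}(x,y)^2}\right)^{1/3},$$

where AGM is the arithmetic–geometric mean. Put $\Lambda=1+|\log(m/n)|$. Then

$$\psi(n,n)=\tfrac32\pi^{2/3}(2n)^{1/3},\qquad \psi(n,m)\asymp\min(n,m)^{1/3}\Lambda^{2/3}.\tag{2}$$

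Next, let $\mathcal H_k$ be the set of non-decreasing functions $h:[0,1]\to[0,k^{3/2}]$. Let $\mathcal C(k)$ be the capacity of the experiment that observes $X(x)=\int_0^xh+\mathbb B(x)$ on $[0,1]$, where $h\in\mathcal H_k$ and $\mathbb B$ is a standard Brownian motion. Define

$$\gamma=\frac23\sup_{k>0}\frac{\mathcal C(k)}k .$$

Finally, let $C_{\rm del}(\rho)$ be the capacity per input letter of the binary channel that retains each letter independently with probability $\rho$ and deletes the rest. The limit

$$\kappa=\lim_{\rho\downarrow0}C_{\rm del}(\rho)/\rho$$

exists (Dalai, 2011), and $0.1221\le\kappa/\log2\le0.3745$ (Rubinstein and Con, 2023).

### 3.2 The price of an unknown alternative

Theorem 1 is our main result. We write $\sim$ when a ratio tends to one. The martingale is constructed in Section 4, and the proofs are collected in Appendix A.

**Theorem 1.** *We have $0.28<\gamma\le1$. For every $n$ there is a test martingale $W$ for $H_0$, adapted to the reduced ranks, such that the following hold.*

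*(a) Along any sequence of triples $(n,m,K)$ with $\min(n,m)/(K\Lambda)\to\infty$,*

$$\overline{\mathcal R}_K(W_t)\sim\overline{\mathcal R}{}^*_K(n,m)\sim\gamma K^{2/3}\psi(n,m),$$

$$\mathcal R_K(W_t)\sim\mathcal R^*_K(n,m)\sim K^{2/3}\psi(n,m).$$

*(b) If $K=1$, $n$ is fixed and $m\to\infty$, all four regrets are asymptotic to $n\log\log m$.*

*(c) If $n=m\to\infty$, then $\overline{\mathcal R}_\infty(W_t)\sim\overline{\mathcal R}{}^*_\infty(n,n)\sim\kappa t$.*

The minimax values allow a competitor to know both $K$ and $t$. To first order, adaptation to the shape and anytime-validity are therefore free.

## 4 Choosing a test statistic

### 4.1 An isotonic $e$-value

For $\mathbf p\in[0,1]^N$, let $P_{\mathbf p}(w)=\prod_ip_i^{w_i}(1-p_i)^{1-w_i}$. Let $L^\uparrow(w)$ and $L^\downarrow(w)$ be its maxima over non-decreasing and non-increasing $\mathbf p$. Both equal one for the empty word. Summing over all ways to cut $w$ into $K$ consecutive, possibly empty, parts, define

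$$L_K(w)=\sum_{w=w^1\cdots w^K}\ \prod_{j=1}^K\bigl\{L^\uparrow(w^j)+L^\downarrow(w^j)\bigr\},\qquad Z_K(n,m)=\sum_{w\in\Omega_{n,m}}L_K(w).$$

Then $L_K\ge P_{\mathbf p}$ whenever $\mathbf p$ has at most $K$ monotone pieces. Put $Q_{K,m}=L_K/Z_K(n,m)$ on $\Omega_{n,m}$, and

$$V_t=\binom tn\sum_{K\ge1}\frac{Q_{K,m}(\omega_t)}{K(K+1)m(m+1)}.$$

The sum $\sum_{t>n}V_t$ has null expectation one. Hence $V$ gives an $e$-value at every random time, including times chosen by looking at the raw outcomes.

Each term can be computed in polynomial time. Isotonic regression on subwords and dynamic programming give $L_K$. Differentiating the $K$th power of (7) below gives

$$(n+m)Z_K(n,m)=K\sum_{(a,b)\ne(0,0)}\beta(a,b)Z_K(n-a,m-b),\qquad \beta(a,b)=\binom{a+b}a\frac{a^ab^b}{(a+b)^{a+b}},$$

where $0\le a\le n$, $0\le b\le m$, $0^0=1$ and $Z_K(0,0)=2^K$.

### 4.2 From $e$-values to one test martingale

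For a probability $Q$ on $\Omega_{n,M}$, define the test martingale

$$W_t^Q=\mathbb E^{H_0}\Bigl[\tbinom{n+M}nQ(\omega_{n+M})\Bigm|\widetilde{\mathcal G}_t\Bigr].$$

For $m\le M$, this equals $\binom tnQ'(\omega_t)$, where $Q'$ results from $Q$ by deleting $M-m$ ones at random. Its regrets at $m$ are therefore no larger than its regrets at $M$.

Let $\overline Q_{K,M}$ attain the minimum in (1) on $\Omega_{n,M}$, and set

$$Q_M=\frac{\overline Q_{\infty,M}}3+\sum_{K\ge1}\frac{\overline Q_{K,M}+Q_{K,M}}{3K(K+1)},\qquad \pi_M=\frac1{2M(M+1)}+\sum_{j\ge1}\frac{\mathbf 1\{M=2^{2^j}\}}{2j(j+1)}.$$

The martingale of Theorem 1 is $W_t=\sum_{M\ge1}\pi_MW_t^{Q_M}$. In Theorem 2 of van Meer and Koning, it corresponds to the statistic $\widetilde S_t(i)=q_t^iW_t|_{\widetilde R_t=i}$.

Keeping only the term $M=m$ shows that $W_t\ge V_t/6$ and

$$\overline{\mathcal R}_K(W_t)\le\overline{\mathcal R}{}^*_K(n,m)+\log\{6K(K+1)m(m+1)\},\tag{3}$$

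where $K(K+1)$ is replaced by one if $K=\infty$.

The next result holds in finite samples. It also compares our tests with competitors that use more than the ranks.

**Theorem 2.** *For integers $n,m,K\ge1$, let*

$$U_K=K^{2/3}\psi(n,m)+K\log\{180(1+n/K)(1+m/K)\}+3\log t.$$

*Then $\mathcal R_K(W_t)\le U_K$. Moreover, for every $(F,G)\in\mathcal A_K$ and every $e$-value $E$ for $H_0$ computed from $Y_1,\dots,Y_t$,*

$$\mathbb E^{F,G}\log E\le\mathbb E^{F,G}\log W_t+U_K.$$

*Both claims also hold with $W_t$ replaced by $V_t$, or by its $K$th term alone.*

## 5 Discussion

Theorem 1 shows how much knowledge of the alternative is worth to a rank test. For a constant effect with unknown log-concave noise, it is worth at most order $t^{1/3}$ in balanced samples, and at most about $T_0\log\log t$ under indefinite monitoring.

We have characterized $\gamma$ and $\kappa$ but have not evaluated them. Evaluating $\kappa$ is a long-standing problem in coding theory. We also give no efficient algorithm for $\overline Q_{K,M}$. The explicit process $V$ attains the pathwise value in part (a), and the expected value up to a factor $1/\gamma<3.6$. Effects that vary over the post-treatment period are outside the scope of our optimality results.

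## Appendix A: Proofs

### A.1 The function $\psi$

Write $\Psi=K^{2/3}\psi(n,m)$ and $\sigma(\theta)=e^\theta/(1+e^\theta)$. For $s,u>0$, let

$$\varphi(\theta)=\sqrt{\frac{\sigma(\theta)}{2(s+ue^\theta)}},\qquad \Phi(s,u)=\int_{\mathbb R}\varphi=\frac{\pi}{\sqrt2\,\mathrm{AGM}(\sqrt s,\sqrt u)}.$$

The last equality is Gauss's integral for the AGM, after substituting $e^\theta=\tan^2z$. The function $\Phi$ is symmetric, decreasing and homogeneous of degree $-1/2$. Optimizing over a common scale of $(s,u)$ gives

$$\Psi=\min_{s,u>0}\{ns+mu+K\Phi(s,u)\}.\tag{4}$$

For $u\le s$, put $\ell=\log(s/u)$. Then $\sqrt{2s}\,\varphi(\theta)=\{(1+e^{-\theta})(1+e^{\theta-\ell})\}^{-1/2}$. This is at most $\min(1,e^{\theta/2},e^{(\ell-\theta)/2})$ and at least $1-(e^{-\theta}+e^{\theta-\ell})/2$. Together with $\Phi(s,u)\ge\Phi(s,s)$, these bounds give

$$\max(\pi,\ell-1)\le\sqrt{2s}\,\Phi(s,u)\le\ell+4.\tag{5}$$

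In particular, the minimum in (4) is attained.

Suppose $n\le m$. By symmetry of $\Phi$, a minimizer can be taken with $u\le s$. Thus $(2\psi/3)^3$ is the minimum over $\ell\ge0$ of $(n+me^{-\ell})\,2s\Phi^2$. The choice $\ell=\Lambda-1$ bounds this by $2n(\Lambda+3)^2$. Conversely, either $me^{-\ell}\ge n\Lambda^2$ or $\ell>\Lambda-1-2\log\Lambda$, and in both cases (5) gives a lower bound of order $n\Lambda^2$. This proves the second part of (2). The first follows from $\mathrm{AGM}(x,y)^2\le(x^2+y^2)/2$, with equality at $x=y$.

In the proof of Theorem 1(a), we bound the minimax values for $n\le m$, which suffices by symmetry. There, $(s,u)$ denotes this minimizer and $\Phi=\Phi(s,u)$. With $\zeta=\varphi^3/\sigma$, the first-order conditions and homogeneity give

$$K\int\zeta=n,\qquad K\int\zeta(\theta)e^\theta\,d\theta=m,\qquad ns+mu=\frac\Psi3,\qquad K\Phi=\frac{2\Psi}3.\tag{6}$$

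Let $z=n/(K\Lambda)\to\infty$. Since $\Psi/K\asymp z^{1/3}\Lambda$, we have $s=O(z^{-2/3})\to0$ and $K\log(2+t/K)=o(\Psi)$. In particular, $K+\log t=o(\Psi)$. By (5) and (6), also $K\log(2+1/u)=o(\Psi)$. We will use that $\log\sigma$, $\log\varphi$ and $\log\zeta$ are Lipschitz with absolute constants.

### A.2 Proof of Theorem 2

**Step 1: A generating function.** Let $|w|_0$ and $|w|_1$ count the zeros and ones of $w$. We claim that, summing over all finite words,

$$\sum_wL^\uparrow(w)x^{|w|_0}y^{|w|_1}=\exp\sum_{(a,b)\ne(0,0)}\frac{\beta(a,b)}{a+b}x^ay^b.\tag{7}$$

The maximizer in $L^\uparrow(w)$ consists of the slopes of the greatest convex minorant of the partial sums of $w$ (Robertson et al., 1988, Chapter 1). Cutting at its vertices factors $w$ uniquely into words that lie weakly above their chords and have strictly increasing slopes. Every such sequence of factors occurs.

For coprime $(a,b)$, Bizley (1954) shows that the number of these factors with $ja$ zeros and $jb$ ones is the coefficient of $z^j$ in

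$$\exp\sum_{i\ge1}\frac1{i(a+b)}\binom{i(a+b)}{ia}z^i.$$

Such a factor contributes $z^j$ to (7), with $z=a^ab^b(a+b)^{-a-b}x^ay^b$. Multiplying over coprime pairs, including $(1,0)$ and $(0,1)$, proves (7). Reversal gives the same identity for $L^\downarrow$.

**Step 2: Bounding the normalizer.** Put $x=e^{-s}$ and $y=e^{-u}$, for arbitrary $s,u>0$. For $a,b\ge1$, Stirling's bounds give $\beta(a,b)\le\sqrt{(a+b)/(2\pi ab)}$. Since the integrand below is decreasing, these terms of the exponent sum to at most

$$\int_0^\infty\!\!\int_0^\infty\frac{e^{-sa-ub}}{\sqrt{2\pi ab(a+b)}}\,da\,db=\Phi(s,u),$$

where we substitute $b=ae^\theta$. The terms with $ab=0$ sum to $-\log\{(1-x)(1-y)\}$. Hence

$$\sum_wL_K(w)e^{-s|w|_0-u|w|_1}\le e^{K\Phi^+(s,u)},\qquad\Phi^+(s,u)=\Phi(s,u)+\log\{2(1+1/s)(1+1/u)\}.\tag{8}$$

Apply this at $(s+K/n,\,u+K/m)$, where $(s,u)$ minimizes (4). We obtain

$$\log Z_K(n,m)\le\Psi+K\log\{2e^2(1+n/K)(1+m/K)\}.\tag{9}$$

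**Step 3: Dominating the oracle.** Let $H=(nF+mG)/t$ and $p=(m/t)\,dG/dH$. As an increasing function of $dG/d(F+G)$, the function $p$ has at most $K$ monotone pieces. Put $\mathbf p=(p(Y_{(i)}))_{i\le t}$. The density of $F^n\otimes G^m$ with respect to $H^t$ is

$$D=\binom tn\frac{P_{\mathbf p}(\omega_t)}{\beta(n,m)}\le\binom tn\frac{L_K(\omega_t)}{\beta(n,m)}.\tag{10}$$

Since $W_t^{F,G}=\mathbb E^{H^t}[D\mid\omega_t]$, the oracle obeys the same bound.

We have $\beta(n,m)\ge1/(t+1)$, because it is the modal probability of a binomial law. Also $m(m+1)(t+1)\le t^3$, $6K(K+1)\le12^K$ and $24e^2<180$. By (9), the right side of (10) is therefore at most $e^{U_K}/6$ times the $K$th term of $V_t$. This proves the pathwise claims.

Finally, $H^t$ satisfies $H_0$, so $\mathbb E^{F,G}[E/D]\le1$. Jensen's inequality gives the claims in expectation. ∎

### A.3 The Gaussian experiment

We use the standard fact that relative entropy, and hence mutual information, is lower semicontinuous under weak convergence. Note that $\mathcal C(k)\le k^3/2$.

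**Lemma 1.**

*(i) $\mathcal C(k)/k\to3\gamma/2$ as $k\to\infty$, and $\gamma>0.28$.*

*(ii) For each integer $k\ge1$ there is a finite set $\mathcal H_k'\subset\mathcal H_k$ of step functions with the following properties. Let $\mathbf X$ be the increments of $X$ over any finite grid of $[0,1]$ containing their jumps. Some prior on $\mathcal H_k'$ has $I(h;\mathbf X)>\mathcal C(k)-1$, and there are disjoint open sets $O_h$ with*

$$\sum_{h\in\mathcal H_k'}\mathbb P_h(\mathbf X\in O_h)>e^{3k/2}/(6k).$$

*(iii) Consider $N$ independent Bernoulli variables whose log-odds form an unknown non-decreasing sequence in $[\theta,\theta+k^{3/2}/\sqrt v]$, where $v=N\sigma(\theta)(1-\sigma(\theta))$. For fixed $k>0$, the capacity is at most $\mathcal C(k)+o(1)$ as $v\to\infty$, uniformly in $\theta$.*

*Proof.* (i) By Brownian scaling, $\mathcal C(k)$ is also the capacity for non-decreasing drifts from $[0,k]$ to $[0,k]$. Concatenating independent drifts shows that $\mathcal C$ is superadditive, and Fekete's lemma gives the limit.

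Now take $k=6^{2/3}D$, and let $h$ be constant on $D$ equal intervals. After standardizing the noise, the mean vector ranges over a simplex of volume $(6D)^D/D!$. For the uniform prior, the entropy power inequality gives information at least $\frac D2\log(1+18e/\pi+o(1))$ as $D\to\infty$. Thus $\gamma\ge\log(1+18e/\pi)/(3\cdot6^{2/3})>0.28$.

(ii) The set $\mathcal H_k$ is compact in $L^2$. Round a nearly optimal prior to finer and finer finite nets of step functions. Lower semicontinuity gives the first claim, because $\mathbf X$ is sufficient for such a net.

For the second claim, let $\mathsf V_j$ denote the $j$th intrinsic volume. Gao and Vitale (2001) prove that $\mathsf V_j(\mathcal H_1)=\pi^{j/2}/\{j!\,\Gamma(1+j/2)\}$. The formula of Tsirelson (1985) and Vitale (1996) states that

$$\mathbb E\sup_{h\in\mathcal H_k}\exp\Bigl(\int h\,d\mathbb B-\tfrac12\int h^2\Bigr)=\sum_{j\ge0}(2\pi)^{-j/2}\,\mathsf V_j(\mathcal H_k).$$

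As $\mathcal H_k=k^{3/2}\mathcal H_1$, Stirling's bounds show that the term $j=k$ is at least $e^{3k/2}/(\sqrt2\pi e^{1/4}k)>e^{3k/2}/(6k)$. By monotone convergence, the expected maximum over some finite set of step functions also exceeds $e^{3k/2}/(6k)$. Add this set to $\mathcal H'_k$.

Let $O_h$ be the set where $h$ is the unique maximizer of the likelihood over $\mathcal H_k'$. Ties have probability zero, so $\sum_h\mathbb P_h(\mathbf X\in O_h)$ equals the expected maximum over $\mathcal H_k'$.

(iii) Write the log-odds as $\theta+h(i/N)/\sqrt v$, where $h\in\mathcal H_k$ is constant on each $((i-1)/N,i/N]$. Take any sequence of these experiments with $v\to\infty$, and any priors. By compactness, we may assume that the priors converge weakly. With $\overline P$ the marginal law of the data $w$,

$$I(h;w)=\mathbb E\,\mathrm{KL}(P_h\|P_0)-\mathrm{KL}(\overline P\|P_0).$$

Taylor expansion gives $\mathrm{KL}(P_h\|P_0)=\frac12\int h^2+o(1)$, uniformly in $h$.

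Under $P_h$, the process $v^{-1/2}\sum_{i\le Nx}(w_i-\sigma(\theta))$ has independent increments, vanishing jumps, mean $\int_0^xh+o(1)$ and variance $x+o(1)$, all uniformly in $h$. Its laws under $\overline P$ and $P_0$ therefore converge to their Gaussian counterparts. By data processing and lower semicontinuity, $\liminf\mathrm{KL}(\overline P\|P_0)$ is at least its Gaussian value. Hence $\limsup I(h;w)\le\mathcal C(k)$. ∎

### A.4 Proof of Theorem 1(a): lower bounds

We place many nearly Gaussian experiments side by side on the outcome scale. The word does not show where one ends and the next begins. We show that a bounded amount of side information per experiment locates the boundaries well enough.

Fix $\epsilon\in(0,1)$, $A\ge2$ and an integer $k_0\ge2$. Limits are taken with these held fixed.

**Step 1: Allocating the sample.** Put $a=k_0/(2s)\to\infty$. Define $\theta_1=-A$ and $\int_{\theta_j}^{\theta_{j+1}}\zeta=(1+\epsilon)a$, for as long as $\theta_j\le\ell+A$. On $[-A,\ell+A+1]$, the function $\zeta$ is at least a constant times $s^{-3/2}$. Hence $\delta_j=\theta_{j+1}-\theta_j\to0$ uniformly in $j$.

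Set $v_j=a\sigma(\theta_j)$ and $k_j=\lfloor(\delta_j^2v_j)^{1/3}\rfloor$. Uniformly in $j$, we have $v_j\to\infty$, $\delta_j\sim(1+\epsilon)a/\zeta(\theta_j)$, and

$$(\delta_j^2v_j)^{1/3}\sim(1+\epsilon)^{2/3}k_0(1+e^{\theta_j-\ell})\sim(1+\epsilon)^{-1/3}\int_{\theta_j}^{\theta_{j+1}}\varphi .$$

So eventually $k_0\le k_j\le2k_0(1+e^A)$.

Repeat this list of cells $K$ times, and number the resulting cells $1,\dots,J$. By (6),

$$(1+\epsilon)aJ\le n,\qquad(1+\epsilon)a\sum_{j\le J}e^{\theta_j}\le m.\tag{11}$$

The integral of $\varphi$ outside $[-A,\ell+A]$ is at most $4e^{-A/2}/\sqrt{2s}\le2e^{-A/2}\Phi$. Therefore $J=O(\Psi)$ and

$$\tfrac32\sum_{j\le J}k_j\ge(1-o(1))(1-1/k_0)(1+\epsilon)^{-1/3}(1-2e^{-A/2})\Psi.\tag{12}$$

**Step 2: The alternatives.** Assign consecutive unit intervals to the cells, and choose $\mathbf h=(h_j)$ with $h_j\in\mathcal H'_{k_j}$. In cell $j$, with local coordinate $x\in[0,1]$, generate zeros and ones from independent Poisson processes with intensities

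$$a\qquad\text{and}\qquad ae^{\theta_j}\{1+h_j(x)/\sqrt{v_j}\}.$$

Since $1+h_j/\sqrt{v_j}\le e^{\delta_j}$, the intensity ratio is non-decreasing within each of the $K$ repetitions. Let $w$ be the resulting word. Given its letter counts, $w$ has law $P_{F,G}$, where the normalized intensities $(F,G)$ belong to $\mathcal A_K$.

Let $N_0$ and $N_1$ be the counting processes in cell $j$, and put

$$X_j(x)=\sqrt{v_j}\,\bigl\{N_1(x)/(ae^{\theta_j})-N_0(x)/a\bigr\}.$$

This process has independent increments, mean $\int_0^xh_j$, variance $x+o(1)$, and jumps of size at most $v_j^{-1/2}$. It therefore converges weakly to $\int_0^xh_j+\mathbb B(x)$. Only finitely many functions $h_j$ occur, so the convergence is uniform in $j$ and $h_j$. Fix a grid $0=x_0<\dots<x_d=1$ containing all their jumps, and let $\mathbf X_j$ be the increments of $X_j$ over it.

Let $\Delta=\lceil a^{3/4}\rceil$. Call the cell *regular* if $\sup_x|N_0(x)-ax|\le\Delta$ and $N_1(1)\le(1+\epsilon)ae^{\theta_j}$. For a regular cell put

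$$\eta_j=2\sup_{|x-x'|\le3\Delta/a}|X_j(x)-X_j(x')|,$$

and otherwise put $\eta_j=\infty$. The variable $\eta_j$ depends on cell $j$ only. By Kolmogorov's inequality and the weak convergence, it tends to zero in probability, uniformly.

**Step 3: Locating the cells.** Let $C_j$ be the number of zeros in the first $j$ cells. The side information is $\mathbf c=(c_j)$, where $c_j=\Delta\lceil C_j/\Delta\rceil$ and $c_0=0$. For $i=0,\dots,d$, select the zero of $w$ with serial number

$$c_{j-1}+1+\lfloor(a-2\Delta)x_i\rfloor .$$

Counted from the start of cell $j$, its number lies in $[1,a-\Delta]$ and is within $2\Delta$ of $ax_i$. If the cell is regular, this zero therefore lies in the cell, within $3\Delta/a$ of $x_i$.

An increment of $X_j$ between two zeros is a known function of the letters between them. Applying this function to the selected zeros defines a statistic $\widehat{\mathbf X}_j(w,\mathbf c)$, which we set to zero if they do not all exist. It satisfies

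$$\|\widehat{\mathbf X}_j-\mathbf X_j\|_\infty\le\eta_j.\tag{13}$$

**Step 4: Expected regret.** Draw the $h_j$ independently from the priors in Lemma 1(ii). By (13) and lower semicontinuity, eventually $I(h_j;\widehat{\mathbf X}_j)\ge\mathcal C(k_j)-1$ for all $j$.

The integer $(c_j-c_{j-1})/\Delta$ has mean absolute distance at most $1+\sqrt a/\Delta\le2$ from $a/\Delta$. Its entropy is thus bounded by an absolute constant. By independence of the $h_j$, for an absolute constant $C$,

$$I(\mathbf h;w)\ge\sum_jI(h_j;w,\mathbf c)-\mathrm{Ent}(\mathbf c)\ge\sum_j\{\mathcal C(k_j)-C\}.$$

To return to fixed sample sizes, let $\xi$ record the letter counts if $|w|_0\le n$ and $|w|_1\le m$, and let $\xi=*$ otherwise. By (11), $\mathbb P(\xi=*)\to0$. Also $\mathrm{Ent}(\mathbf h)=O(J)$ and $\mathrm{Ent}(\xi)=O(\log t)$. By (1) and monotonicity in the sample sizes,

$$I(\mathbf h;w)\le\mathrm{Ent}(\xi)+\overline{\mathcal R}{}^*_K(n,m)+\mathbb P(\xi=*)\,O(J)=\overline{\mathcal R}{}^*_K(n,m)+o(\Psi).$$

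Combine the last two displays with (12) and Lemma 1(i). Letting $k_0,A\to\infty$ and $\epsilon\to0$ yields $\liminf\overline{\mathcal R}{}^*_K/\Psi\ge\gamma$.

**Step 5: Pathwise regret.** Let $\mathcal E_{\mathbf h}$ be the event that every cell is regular and that, for every $j$, the closed sup-norm ball of radius $\eta_j$ around $\mathbf X_j$ lies in $O_{h_j}$. Independence of the cells, the portmanteau theorem and Lemma 1(ii) give, eventually,

$$\sum_{\mathbf h}\mathbb P_{\mathbf h}(\mathcal E_{\mathbf h})\ge\prod_j\frac{e^{3k_j/2}}{6k_j}.$$

Three facts hold on $\mathcal E_{\mathbf h}$. The pair $(w,\mathbf c)$ determines $\mathbf h$, by (13). Each $c_j-c_{j-1}$ is one of at most four multiples of $\Delta$ in $(a-2\Delta,a+2\Delta)$. Finally, $|w|_0\le n$ and $|w|_1\le m$, by (11) and because eventually $\Delta\le\epsilon a$. Thus

$$\sum_{\mathbf h}\mathbb P_{\mathbf h}(\mathcal E_{\mathbf h})\le4^J\sum_{|w|_0\le n,\ |w|_1\le m}\max_{\mathbf h}\mathbb P_{\mathbf h}(w)\le4^J(n+1)(m+1)e^{\mathcal R^*_K(n,m)}.$$

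Consequently $\mathcal R_K^*\ge\sum_j\{3k_j/2-\log(24k_j)\}-o(\Psi)$. By (12), the same limits as before give $\liminf\mathcal R_K^*/\Psi\ge1$. ∎

### A.5 Proof of Theorem 1(a): upper bounds

Theorem 2 and Section A.1 give $\mathcal R_K(W_t)\le(1+o(1))\Psi$, which completes the pathwise claim. Together with Step 4 above, this also shows that $\gamma\le1$. By (3), it remains to prove $\limsup\overline{\mathcal R}{}^*_K/\Psi\le\gamma$.

We pass to independent labels and cut their probability sequence into short cells, to which Lemma 1(iii) applies. Steep stretches and extreme probabilities are handled by (8).

Fix $\epsilon\in(0,1)$. Choose $A>0$ with $(A+6)/\sqrt{\epsilon e^A}\le\epsilon$, and an integer $B$ with $\{6\log(B+1)+5+4\epsilon^{-2}\}/B\le\epsilon$.

**Step 1: Independent labels.** Define the *cost* $\chi(p)=s(1-p)+up$, which is non-increasing in $p$. For a vector $\mathbf p$, let $S(\mathbf p)=\sum_i\chi(p_i)+K\Phi$. By (6), $S\ge2\Psi/3$.

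Let $t'=\lceil(1+\epsilon)t\rceil$. We will find a sub-probability $Q$ on $\{0,1\}^{t'}$ such that, eventually,

$$\mathrm{KL}(P_{\mathbf p}\|Q)\le(\gamma+7\epsilon)S(\mathbf p)\tag{14}$$

for every $\mathbf p$ with at most $K$ monotone pieces.

To see that this suffices, draw $(F,G)$ from any finitely supported prior on $\mathcal A_K$. Draw $t'$ independent Bernoulli$(m/t)$ labels, attach to each an outcome from $F$ or $G$ accordingly, and sort to obtain a word $w'$. The letter counts are independent of $(F,G)$, and they are at least $n$ and $m$ with probability tending to one. Hence $I((F,G);w')\ge(1-o(1))I((F,G);\omega_t)$.

Given $(F,G)$ and the sorted outcomes, $w'$ has law $P_{\mathbf p}$, with $\mathbf p$ formed as in Section A.2. Moreover, $\mathbb ES=(t'/t)(ns+mu)+K\Phi$, which is eventually at most $(1+\epsilon)\Psi$. So (14) gives

$$I((F,G);w')\le I(\mathbf p;w')\le(\gamma+7\epsilon)(1+\epsilon)\Psi,$$

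and we may let $\epsilon\to0$.

**Step 2: Cutting the sequence.** Read each monotone piece in its non-decreasing direction. Call a position *low* if its log-odds are below $-A$, *high* if they exceed $\ell+A$, and *middle* otherwise.

A middle position with log-odds $\theta$ has *level* $g=\lfloor\int_{-A}^\theta\varphi\rfloor\le\Phi$. Define $\vartheta_g$ by $\int_{-A}^{\vartheta_g}\varphi=g$, and let $N_g=\lceil1/\chi(\sigma(\vartheta_g))\rceil\ge1/s$. On $[-A,\ell+A+1]$, the function $\varphi$ is at least a constant times $s^{-1/2}$. Hence $\vartheta_{g+B}-\vartheta_g\to0$, uniformly over the levels that occur.

Process the middle positions of each piece in rounds. Suppose the first unused one has level $g$.

1. Take the largest $b\in\{0,\dots,B\}$ such that the next $bN_g$ positions are middle positions of this piece with levels below $g+B$. They form a *cell*.
2. Write the highest level in the cell as $g+d-1$, with $d=0$ for an empty cell.
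3. If $b<B$, *set aside* the next $N_g$ middle positions of the piece, or all that remain if there are fewer.

A cell has total cost $(1+o(1))b$, because $\log\chi(\sigma(\theta))$ is Lipschitz. A round with $b<B$ either finishes its piece or raises the starting level by at least $B$. If $J$ is the total number of rounds, then eventually, for all $\mathbf p$,

$$\sum b\le(1+o(1))\sum_i\chi(p_i),\qquad\sum d\le K\Phi+J,\qquad J\le K+\frac{K\Phi+\sum b}B\le\frac{2S}B.\tag{15}$$

**Step 3: Describing the cuts.** First specify the directions of the pieces and the lengths of their low, middle and high parts. There are at most $2^K\binom{t'+3K}{3K}=e^{o(\Psi)}$ possibilities, which we weight equally.

Then, for each round, specify $b$, $d$ and the increase $i\ge0$ in the starting level, measured from zero in the first round of a piece. Give this choice weight $(B+1)^{-3}e^{-i/B}$. These weights sum to at most one, and the choices made so far determine when the rounds end. So the total weight of all descriptions is at most one. The description of $\mathbf p$ has negative log-weight at most

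$$3J\log(B+1)+S/B+o(S).$$

A description determines a partition of the positions into cells and three further sets: the low, the high and the set-aside positions. Below we assign a sub-probability to the labels in each part. Let $Q$ be the weighted sum, over descriptions, of the products of these sub-probabilities. Then $\mathrm{KL}(P_{\mathbf p}\|Q)$ is at most the negative log-weight plus the divergences of the parts.

**Step 4: The cells.** In a non-empty cell, the log-odds are non-decreasing and lie in $[\vartheta_g,\vartheta_{g+d}]$. In the notation of Lemma 1(iii),

$$v\sim2b\,\varphi(\vartheta_g)^2\to\infty,\qquad\vartheta_{g+d}-\vartheta_g\sim d/\varphi(\vartheta_g).$$

The lemma thus applies with any fixed $k>(2bd^2)^{1/3}$, and there are finitely many pairs $(b,d)$. By the redundancy–capacity theorem, some distribution depending only on $(g,b,d)$ eventually has divergence at most

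$$\tfrac32\gamma(2bd^2)^{1/3}+1\le\gamma(b+d)+1.$$

The last step is the inequality of arithmetic and geometric means for $b,d/2,d/2$. By (15), the cells contribute at most $(\gamma+o(1))S+2J$.

**Step 5: The other positions.** Each of the three remaining subsequences has at most $K$ monotone pieces. For any $(s',u')$, normalizing the summand in (8) gives a distribution on words. Its divergence on such a subsequence is at most

$$\sum_i\{s'(1-p_i)+u'p_i\}+K\Phi^+(s',u').$$

For the choices below, $K(\Phi^+-\Phi)(s',u')=o(\Psi)$ by Section A.1.

The set-aside positions cost at most $1+s\le2$ per round. Taking $(s',u')=\epsilon^{-2}(s,u)$ bounds their contribution by $2J\epsilon^{-2}+\epsilon S+o(S)$.

For the low positions take $(s',u')=(\epsilon s,\epsilon se^A)$, and for the high positions take $(\epsilon se^A,\epsilon u)$. In both cases $s'(1-p_i)+u'p_i\le2\epsilon\chi(p_i)$. By (5) and the choice of $A$,

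$$\Phi(s',u')\le\frac{\ell+A+4}{\sqrt{2\epsilon se^A}}\le\epsilon\Phi.$$

Each of these two sets therefore contributes at most $2\epsilon S+o(S)$.

Adding Steps 3 to 5, and using $J\le2S/B$ and the choice of $B$, we obtain at most $(\gamma+6\epsilon+o(1))S$. This proves (14). ∎

### A.6 Proof of Theorem 1(b)

**Step 1: Upper bound.** In (7), the terms with $a=0$ produce the factor $1/(1-y)$. In all other terms, $\beta(a,b)/(a+b)\le1/(1+b)$. Writing $[x^n]$ for coefficient extraction, we get

$$Z_1(n,M)\le2[x^n]\exp\Bigl\{\frac x{1-x}\sum_{b=0}^M\frac1{1+b}\Bigr\}=O\bigl((\log M)^n\bigr).$$

Also $\beta(n,M)\to n^ne^{-n}/n!>0$. Choose $M=2^{2^j}$ with $m\le M\le m^2$. By (10) at horizon $M$, and the monotonicity noted in Section 4.2,

$$\mathcal R_1(W_t)\le\log\frac{6Z_1(n,M)}{\pi_M\,\beta(n,M)}\le n\log\log m+O(\log\log\log m).$$

**Step 2: Lower bound.** Fix an integer $D$ and $\epsilon\in(0,1)$. Let $N=\lfloor\log m/(2D)\rfloor$. Draw $j_1,\dots,j_D$ independently, with $j_i$ uniform on $\{(i-1)N+1,\dots,iN\}$. Let $G$ be uniform on $[0,1]$, and let $F$ be the average of the uniform laws on $[0,e^{-j_i}]$. The density of $F$ is non-increasing on $[0,1]$, so $(F,G)\in\mathcal A_1$.

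Let $\mathcal E_i$ be the event that some zero of $\omega_t$ is preceded by between $\epsilon me^{-j_i}/2$ and $2me^{-j_i}$ ones. Each pre-treatment observation falls in $[\epsilon e^{-j_i},e^{-j_i}]$ with probability at least $(1-\epsilon)/D$. Since $me^{-j_i}\ge\sqrt m$, Chebyshev's inequality gives

$$\mathbb P(\mathcal E_i)\ge1-\{1-(1-\epsilon)/D\}^n-o(1).$$

For a given word, $\mathcal E_i$ holds for at most $n\{1+\log(4/\epsilon)\}$ values of $j_i$. Its probability would thus be $O(1/N)$ if $j_i$ and $\omega_t$ were independent. Data processing gives $I(j_i;\omega_t)\ge\mathbb P(\mathcal E_i)\log N-O(1)$. Summing over the independent $j_i$, we find

$$\liminf_{m\to\infty}\frac{\overline{\mathcal R}{}^*_1(n,m)}{\log\log m}\ge D\bigl[1-\{1-(1-\epsilon)/D\}^n\bigr].$$

The right side tends to $n$ as $D\to\infty$ and $\epsilon\to0$. All four regrets lie between $\overline{\mathcal R}{}^*_1$ and $\mathcal R_1(W_t)$, which completes the proof. ∎

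### A.7 Proof of Theorem 1(c)

By (3), it suffices to treat the minimax value. Let $C_N(\rho)$ be the capacity of the deletion channel with inputs of length $N$. It is subadditive in $N$, because the output is the concatenation of the outputs from two parts of the input. Hence

$$C_{\rm del}(\rho)=\lim_NC_N(\rho)/N=\inf_NC_N(\rho)/N.$$

Fix $\epsilon\in(0,1)$.

**Step 1: Upper bound.** Fix $\rho\in(0,1)$. Draw $n'=\lceil(1+\epsilon)n/\rho\rceil$ observations from each of $F$ and $G$, and send their word through the channel. The retained letter counts are independent of $(F,G)$, and both are at least $n$ with probability tending to one. Given these counts, the output has law $P_{F,G}$. By data processing,

$$(1-o(1))\,\overline{\mathcal R}{}^*_\infty(n,n)\le C_{2n'}(\rho).$$

Divide by $t=2n$, let $n\to\infty$, and then let $\epsilon,\rho\to0$. The limit superior is at most $\kappa$.

**Step 2: Lower bound.** Put $\lambda=\lfloor(1-\epsilon)n\rfloor$, $N=\lambda^3$ and $\rho=\lambda^{-2}$. Some random input $x\in\{0,1\}^N$ and its output $y$ satisfy

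$$I(x;y)\ge NC_{\rm del}(\rho)=(\kappa+o(1))\lambda.$$

Form $y'$ by repeating each input letter an independent Poisson$(\rho)$ number of times. The two channels can be coupled so that $\mathbb P(y\ne y')\le N\rho^2=1/\lambda$. A random word with mean length $\mu$ has entropy at most $(\mu+1)\log3$. By the Cauchy–Schwarz inequality,

$$\mathrm{Ent}(y\mid y')\le\log2+\log3\cdot\mathbb E\bigl[(|y|+1)\mathbf 1\{y\ne y'\}\bigr]=O(\sqrt\lambda).$$

Thus $I(x;y')\ge(\kappa-o(1))\lambda$. At a loss of at most $\log(N+1)$, we may assume that $x$ has a fixed number of ones.

Append to $x$ an independent copy with zeros and ones interchanged. The new input has exactly $N$ letters of each kind. Its Poisson output $w$ determines the two separate outputs once the length of the first is revealed, and this length has entropy $O(\log\lambda)$. The information in $w$ about the input is therefore at least $(2\kappa-o(1))\lambda$.

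Place the $2N$ input letters on consecutive unit intervals. Let $F$ be uniform on the intervals carrying zeros, and $G$ uniform on those carrying ones. The letter counts of $w$ are independent Poisson$(\lambda)$ variables, independent of the input. Given these counts, $w$ has law $P_{F,G}$. Hence

$$(2\kappa-o(1))\lambda\le\overline{\mathcal R}{}^*_\infty(n,n)+\log2\cdot\mathbb E\bigl[|w|\,\mathbf 1\{\max(|w|_0,|w|_1)>n\}\bigr].$$

The last term is $o(n)$. Dividing by $t=2n$ and letting $\epsilon\to0$ shows that the limit inferior is at least $\kappa$. ∎
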